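\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\bari}{bar}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\title[Symmetry Breaking with Attractive Interactions]{Symmetry Breaking in Transport and Concentration Problems with Attractive Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

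\begin{document}

\begin{abstract}
We study the shape of the cities that minimize the sum of a Wasserstein commuting cost, a congestion term and a purely attractive interaction energy. In the plane, for a generic interaction cost of class $C^\alpha$ with $\alpha<3/2$, no optimal city is radially symmetric and the services form a singular measure. The exponent $3/2$ is sharp for both statements. With analytic costs and strong congestion one can prescribe any finite configuration of separate business centres. Symmetry also fails for costs with a jump, and for suitable smooth costs in every dimension $d\geq2$.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the shape of the solutions of
$$\min_{\mu,\nu\in\pical(\Omega)}\F_V(\mu,\nu):=\tfrac12W_2^2(\mu,\nu)+F(\mu)+G_V(\nu),$$
where $\mu$ is the distribution of the inhabitants of a region $\Omega$ and $\nu$ that of the services. The first term is the cost of commuting. The second is the congestion $F(\mu)=\int_\Omega f(u)\,dx$, where $u$ is the density of $\mu$ and $f$ is convex ($F=+\infty$ if there is no density). The third is
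$$G_V(\nu)=\iint V(|y-y'|^2)\,\nu(dy)\,\nu(dy'),$$
with $V$ increasing, so that services attract each other at all distances.

\begin{defi}
An {\it optimal city} is a minimizer $(\mu,\nu)$ of $\F_V$. It is {\it round} if $\mu$ and $\nu$ are invariant under the rotations about a common point.
\end{defi}

The model is due to Santambrogio \cite{San}, following \cite{ButSan,CarSan}. He proved that $\nu$ has a bounded density when $V\in C^2$ and $V'>0$. He also solved the case $f(u)=u^2/2$, $V(s)=\lambda s/2$, where the city has a single centre and is round if the boundary does not interfere.

One may expect this picture to be general, at least when $\Omega$ is a disc. If $\mu=\nu$ is imposed, the problem becomes an aggregation-diffusion energy, whose minimizers are radially decreasing for every strictly increasing $V$ by Riesz's rearrangement inequality \cite{LieLos}. In the whole space the same is true of all bounded stationary states, under mild assumptions \cite{CHVY}. In urban economics, circular symmetry is a standing assumption in the related model of Lucas and Rossi-Hansberg \cite{LucRos}. We show that commuting destroys this picture, and we find the regularity of $V$ at which this happens. In the plane we prove the following.
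\begin{itemize}
\item For every $f$ and $1\leq\alpha<3/2$, the costs $V$ with no round optimal city are open and dense for the $C^\alpha$ norm, and for a generic cost every optimal $\nu$ is singular ({\it generic behaviour}, Theorem \ref{generic}).
\item For $\alpha>3/2$, on a disc and with $F$ displacement convex, every smooth uniformly convex interaction has a $C^\alpha$ neighbourhood in which the optimal city is round, is unique up to translations and has bounded densities ({\it sharpness}, Theorem \ref{stable}).
\item Given finitely many disjoint discs, none larger than half of $\Omega$, there is an analytic $V$ with $V'>0$ such that, under strong congestion, each disc is served by an isolated business centre at its middle. This holds for all optimal cities, up to the symmetries of $\Omega$ ({\it prescribed centres}, Theorem \ref{universal}).
\item A jump of $V$, however small, rules out round cities whose services extend beyond the distance at which it occurs. A tariff with two steps breaks the symmetry in every dimension $d\geq 2$, and in the plane it produces a Reuleaux triangle ({\it explicit costs}, Section \ref{secex}).
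\end{itemize}
We do not decide the endpoint $\alpha=3/2$, nor the case of particular non-convex costs such as $V(s)=1-e^{-s}$.

Cities with several centres were known in models that contain a mechanism for them. In \cite{ButSan} the services are forced to be atomic. In Fujita and Ogawa \cite{FujOga} and Osawa and Akamatsu \cite{OsaAka} firms occupy land and compete for it with households. Carlier and Ekeland \cite{CarEke} prove existence of equilibria in the model of \cite{LucRos} without assuming symmetry. For interaction energies alone, Shu \cite{Shu} proved a break of radial symmetry and Carrillo and Shu \cite{CarShu} found fractal behaviour, in both cases for potentials that are repulsive at short range. Here services use no land and never repel each other.

Our main tool is a second-order optimality condition that involves no derivative of $V$. Lemma \ref{loeper} combines a variant of Loeper's $H^{-1}$ estimate \cite{Loe}, in which only one density is bounded, with the Fourier decay that gives the exponent $3/2$ in Falconer's theorem on distance sets \cite{Fal}. Section \ref{secstable} also uses McCann's displacement convexity \cite{McC}. Lemma \ref{rigid} is a variant of the reconstruction theorem of Boutin and Kemper \cite{BouKem}, and the choice of signs in Theorem \ref{jump} is borrowed from discrepancy theory \cite{BolSco}.

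\section{Preliminaries on Optimal Transportation}

Throughout, $\Omega$ is a compact convex set with non-empty interior and diameter $D$, and $\mu_0$ is the uniform probability on it. The function $f\in C^1([0,+\infty[)$ is strictly convex and superlinear, with $f(0)=0$. A {\it cost} is a nondecreasing l.s.c.\ function $V$ on $[0,D^2]$. Except in Theorem \ref{reuleaux}, costs are finite and $\Omega\subset\R^2$. Optimal cities exist by the direct method. We use the notation $G_V$ also for signed measures and non-monotone $V$. We write $\lcal$ for the Lebesgue measure and $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}\,d\sigma$.

We need the following facts from \cite{Vil}. The distance $W_2$ metrizes weak convergence in $\pical(\Omega)$, and limits of optimal plans are optimal. If $\mu\ll\lcal$, the optimal plan $\gamma$ between $\mu$ and $\nu$ is unique. There is a convex function $\phi$ on $\R^2$, whose Lipschitz constant is bounded in terms of $\Omega$, such that $x\in\partial\phi(y)$ for all $(x,y)\in\spt\gamma$. In particular $(x-x')\cdot(y-y')\geq0$ for any two points of $\spt\gamma$.

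By the bathtub principle \cite{LieLos}, a measure $0\leq\lambda\leq M\lcal$ on $\R^2$ with mass $a$ satisfies
\begin{equation}\label{bath}
\int|x-z|^2\,d\lambda\geq\frac{a^2}{2\pi M},
\end{equation}
with equality exactly when $\lambda$ is the restriction of $M\lcal$ to a disc centred at $z$. The next lemma is standard.

\begin{lem}\label{gamma}
Let $E_j$ and $E\not\equiv+\infty$ be l.s.c.\ functionals on a compact metric space. If $E_j$ converges uniformly, or increases pointwise, to $E$, then cluster points of minimizers of $E_j$ minimize $E$. If $R$ is continuous, cluster points as $\eta\downarrow0$ of minimizers of $E+\eta R$ minimize $R$ among the minimizers of $E$.
\end{lem}

Limits of round cities are round. Hence the set of costs that have a round optimal city is closed under uniform limits and under increasing limits.

\begin{teo}[{\cite[Corollary 3.5]{San}}]\label{source}
If $V\in C^2$ and $V'>0$, then in every optimal city $\nu$ has a bounded density.
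\end{teo}

\section{Optimality Conditions}

Let $(\mu,\nu)$ be an optimal city and $\gamma$ its optimal plan. If $V$ is continuous, set $T_\nu(y)=2\int V(|y-y'|^2)\,\nu(dy')$. Differentiating along $\gamma+t(\gamma'-\gamma)$, where $\gamma'$ is any plan with first marginal $\mu$, gives the first-order condition of \cite[Theorem 3.1]{San} in the form
\begin{equation}\label{first}
y\ \text{ minimizes }\ \tfrac12|x-\cdot|^2+T_\nu\ \text{ on }\Omega,\quad\text{for all }(x,y)\in\spt\gamma.
\end{equation}

For a probability $\gamma_c$ on $\Omega\times\Omega$ with marginals $\mu_c,\nu_c$, put $\Cov(\gamma_c)=\int x\cdot y\,d\gamma_c-\bari(\mu_c)\cdot\bari(\nu_c)$, where $\bari$ is the barycentre.

\begin{lem}\label{second}
Let $V$ be any cost. Suppose that $\gamma\geq\int\gamma_c\,p(dc)$ for a measurable family of probabilities $\gamma_c$ and a positive measure $p$. Let $\zeta_c(y)$ be measurable, with $|\zeta_c|\leq1$ and $\int\zeta_c\,d\nu_c=0$. Then $\sigma=\int\zeta_c\nu_c\,p(dc)$ satisfies
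$$-G_V(\sigma)\leq\int\Cov(\gamma_c)\,p(dc).$$
\end{lem}
\begin{proof}
Replacing each $\gamma_c$ by $\mu_c\otimes(1\pm\zeta_c)\nu_c$ gives plans from $\mu$ to $\nu\pm\sigma$. On average over the two signs, $\gamma_c$ is replaced by $\mu_c\otimes\nu_c$, which raises the integral of $\frac12|x-y|^2$ by $\Cov(\gamma_c)$. The average of $G_V(\nu\pm\sigma)$ is $G_V(\nu)+G_V(\sigma)$. The claim follows from the minimality of $\nu$.
\end{proof}

For radii $\rho,\rho'\in[0,D/2]$ define the angular Fourier coefficients
$$V^{[n]}(\rho,\rho')=\frac1{2\pi}\int_{-\pi}^{\pi}V(\rho^2+\rho'^2-2\rho\rho'\cos\theta)\cos n\theta\,d\theta.$$

\begin{cor}\label{angular}
Suppose that the city is round, and let $m$ be the law under $\nu$ of the distance to its centre. For every $n\geq1$ and every Borel $\varphi$ with $|\varphi|\leq1$,
$$\iint V^{[n]}(\rho,\rho')\varphi(\rho)\varphi(\rho')\,dm\,dm\geq-\frac{2\pi^2D^2}{n^2}.$$
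\end{cor}
\begin{proof}
Take the centre as origin. Being unique, $\gamma$ is invariant under the rotations $R_\theta$. Hence $\gamma=\int\gamma_c\,\gamma(dc)$, where for $c=(x,y)$ we let $\gamma_c$ be the law of $(R_\theta x,R_\theta y)$ with $\theta$ uniform in $[0,2\pi/n]$. Both marginals of $\gamma_c$ live on arcs of length at most $\pi D/n$, so $\Cov(\gamma_c)\leq\pi^2D^2/n^2$. Apply Lemma \ref{second} with $\zeta_c(y)=\varphi(|y|)\cos(n\arg y)$ and $\zeta_c(0)=0$. Then $G_V(\sigma)$ is half of the double integral in the statement.
\end{proof}

\section{Generic Interactions below the Exponent $3/2$}

Fix a smooth $V_0$ with $V_0'>0$. For large integers $k$ put $L=\log k$, $j(s)=J_0(k\sqrt s)$ and
\begin{equation}\label{Vk}
V_k(s)=V_0(s)-\frac Lk\,(1-e^{-Ls})^2\,j(s)=V_0(s)-\frac Lk\big(j(s)-r(s)\big),
\end{equation}
where $r=(2e^{-Ls}-e^{-2Ls})j$ and the $J_n$ are the Bessel functions. The perturbation is an entire function of $s$. We recall from \cite{Wat} that $J_0(|x|)$ is the mean of $e^{i\omega\cdot x}$ over $|\omega|=1$, that $|J_n(x)|\leq Cx^{-1/2}$ for $n=0,1,2$, and that
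\begin{equation}\label{graf}
j^{[n]}(\rho,\rho')=J_n(k\rho)J_n(k\rho'),\qquad\sum_{n\in\mathbb Z}J_n^2=1.
\end{equation}
By stationary phase, as $x\to\infty$ and uniformly for $0\leq n\leq x/2$,
$$J_n(x)=\sqrt{2/\pi}\,(x^2-n^2)^{-1/4}\big(\cos\theta_n+o(1)\big),$$
where $\theta_n=\sqrt{x^2-n^2}-n\arccos(n/x)-\pi/4$. Since $\theta_n-\theta_{n+1}\in[\pi/3,\pi/2]$, for large $x$ we get
\begin{equation}\label{debye}
|J_n(x)|+|J_{n+1}(x)|\geq cx^{-1/2}\qquad(0\leq n\leq x/2-1).
\end{equation}

\begin{lem}\label{close}
$V_k\to V_0$ in $C^\alpha([0,D^2])$ for $1\leq\alpha<3/2$, where $C^\alpha=C^{1,\alpha-1}$.
\end{lem}
\begin{proof}
We have $j'=-kJ_1(k\sqrt s)/(2\sqrt s)$ and $j''=k^2J_2(k\sqrt s)/(4s)$. Thus $|j|\leq1$, $|j'|\leq Ck^{1/2}s^{-3/4}$ and $|j''|\leq Ck^{3/2}s^{-5/4}$. For $l=0,1,2$ the $l$-th derivative of $(1-e^{-Ls})^2$ is bounded by $CL^2s^{2-l}$. So $V_k-V_0$ is $O(L^3k^{-1/2})$ in $C^1$ and $O(L^3k^{1/2})$ in $C^2$. By interpolation it is $O(L^3k^{\alpha-3/2})$ in $C^\alpha$.
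\end{proof}

\begin{lem}\label{notround}
For large $k$, no optimal city for $V_k$ is round.
\end{lem}
\begin{proof}
Suppose that round optimal cities exist along a sequence $k\to\infty$, with radial laws $m_k$. By Lemma \ref{gamma} and Theorem \ref{source}, a subsequence of $m_k$ converges to a measure without atoms. Hence $m_k(]\rho_0,D/2])\geq1/2$ for some $\rho_0>0$ and all large $k$, and
\begin{equation}\label{diag}
\delta_k:=\iint e^{-L(\rho-\rho')^2}\,dm_k\,dm_k\to0.
\end{equation}
Let $I_k$ be the set of integers in $[k\rho_0/4,k\rho_0/2]$. Since $V_0$ is smooth, $|V_0^{[n]}|\leq C/n^2$. For $n\in I_k$, Corollary \ref{angular} with $\varphi(\rho)=\sign J_n(k\rho)$ therefore gives
\begin{equation}\label{eachn}
\Big(\int|J_n(k\rho)|\,dm_k\Big)^2\leq\iint|r^{[n]}|\,dm_k\,dm_k+\frac C{kL}.
\end{equation}
We sum over $n\in I_k$. By \eqref{debye}, $\sum_{I_k}|J_n(k\rho)|\geq c\sqrt k$ for $\rho\in[\rho_0,D/2]$. By Cauchy--Schwarz, the sum of the left-hand sides is then at least a constant $c>0$.

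For the right-hand sides we use that the $\ell^1$ norm of the Fourier coefficients is submultiplicative. For $j$ this norm is at most $1$, by \eqref{graf}. With $s=\rho^2+\rho'^2-2\rho\rho'\cos\theta$ we have
$$e^{-ts}=e^{-t(\rho-\rho')^2}\,e^{-2t\rho\rho'(1-\cos\theta)},$$
and the last factor has nonnegative Fourier coefficients with sum $1$. Hence $\sum_n|r^{[n]}|\leq3e^{-L(\rho-\rho')^2}$. We obtain $c\leq3\delta_k+C/L$, contradicting \eqref{diag}.
\end{proof}

Let $A(\nu)$ be the largest value of $\int g\,dx$ among the functions $0\leq g\leq1$ with $g\lcal\leq\nu$. It vanishes exactly on singular measures, and it is u.s.c.\ by weak compactness in $L^\infty$.

\begin{lem}\label{singular}
Given $\ve>0$, for large $k$ every optimal city for $V_k$ has $A(\nu)<\ve$.
\end{lem}
\begin{proof}
Suppose that $g\lcal\leq\nu$, $0\leq g\leq1$ and $\int g\geq\ve$. Constants may depend on $\ve$, but not on $k$ or on the city. Since $\phi$ is differentiable a.e., $\gamma\geq(\nabla\phi,id)_\sharp(g\lcal)$. Take a grid of open squares $Q$ of side $\ell=2\pi/k$, and keep those with $p_Q=\int_Qg>0$. We apply Lemma \ref{second} with
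$$\gamma_Q=p_Q^{-1}(\nabla\phi,id)_\sharp(g\one_Q\lcal),\qquad\zeta_Q(y)=\tfrac12(\cos ky_1-c_Q),$$
where $c_Q$ makes the mean of $\zeta_Q$ vanish.

If $b_Q$ is the Lebesgue mean of $\nabla\phi$ on $Q$, the Poincar\'e inequality in $BV$ gives
$$p_Q\Cov(\gamma_Q)=\int_Q(\nabla\phi-b_Q)\cdot(y-\bari\nu_Q)\,g\,dy\leq C\ell^2|\nabla^2\phi|(Q).$$
On a fixed disc, the mass of the Hessian of a convex function is controlled by its Lipschitz constant. So $-G_{V_k}(\sigma)\leq C\ell^2$. Moreover $|G_{V_0}(\sigma)|\leq C\ell^2$, because $\sigma$ has zero mass on each square and the kernel has bounded mixed derivatives. By \eqref{Vk},
\begin{equation}\label{upper}
G_j(\sigma)\leq G_r(\sigma)+\frac{C}{kL}.
\end{equation}
The Fourier transform of $e^{-t|x|^2}J_0(k|x|)$ is the mean of $\frac\pi te^{-|\xi-k\omega|^2/4t}$ over $|\omega|=1$, which is at most $C/(k\sqrt t)$. The density of $\sigma$ is bounded in $L^2$, so $G_r(\sigma)\leq C/(k\sqrt L)$.

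Now choose $\delta>0$ such that, for every constant $c'$, the set $\{|\cos ky_1-c'|<\delta\}$ fills a fraction at most $\ve/(4|\Omega|)$ of each square. This $\delta$ is independent of $k$. For large $k$ the squares have total area at most $2|\Omega|$, and so
$$\int\cos ky_1\,d\sigma=\frac12\sum_Q\int_Q(\cos ky_1-c_Q)^2g\,dy\geq\frac{\ve\delta^2}4.$$
As $\hat\sigma$ is uniformly Lipschitz, $|\hat\sigma|\geq c$ on an arc of length $c$ of the circle $|\xi|=k$. But $G_j(\sigma)$ is the mean of $|\hat\sigma|^2$ on this circle. Hence $G_j(\sigma)\geq c/k$, which contradicts \eqref{upper} for large $k$.
\end{proof}

Let $\mathcal V^\alpha$ be the set of functions with $V'>0$ in the closure of $C^\infty([0,D^2])$ for the $C^\alpha$ norm. It is an open subset of a Banach space, and $\mathcal V^1$ consists of all $C^1$ costs with $V'>0$. We can now prove the first main result.

\begin{teo}\label{generic}
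For every $\Omega\subset\R^2$, every $f$ and $1\leq\alpha<3/2$:
\begin{itemize}
\item the costs with no round optimal city are open and dense in $\mathcal V^\alpha$;
\item the costs for which $\nu$ is singular in every optimal city form a dense $G_\delta$ subset of $\mathcal V^\alpha$.
\end{itemize}
\end{teo}
\begin{proof}
The first set is open by Lemma \ref{gamma} and dense by Lemmas \ref{close} and \ref{notround}. The second is the intersection over $i\geq1$ of the sets of costs for which $A(\nu)<1/i$ in every optimal city. These are open by Lemma \ref{gamma} and the semicontinuity of $A$, and dense by Lemmas \ref{close} and \ref{singular}. We conclude by Baire's theorem.
\end{proof}

\section{Symmetry above the Exponent $3/2$}\label{secstable}

In this section $3/2<\alpha<2$. The first lemma shows that the transport distance now controls the quadratic part of the interaction.

\begin{lem}\label{loeper}
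Let $U\in C^\alpha(\R^2)$ be radial and supported in a fixed disc. Let $\nu,\bar\nu$ be compactly supported probabilities with $\bar\nu\leq M\lcal$, and let $\sigma=\nu-\bar\nu$. Then
$$\Big|\iint U(y-y')\,d\sigma\,d\sigma\Big|\leq CM\|U\|_{C^\alpha}W_2^2(\nu,\bar\nu).$$
\end{lem}
\begin{proof}
Let $\chi$ be a smooth radial probability density supported in the unit disc, and $\chi_\ell=\ell^{-2}\chi(\cdot/\ell)$. Let $(Y,\bar Y)$ be an optimal coupling and $\Delta=|Y-\bar Y|$. We have $\chi_\ell*\sigma(z)=\E[\chi_\ell(z-Y)-\chi_\ell(z-\bar Y)]$, and therefore
$$|\chi_\ell*\sigma(z)|\leq C\ell^{-3}\,\E[\Delta\one_{|\bar Y-z|\leq2\ell}]+C\ell^{-2}\,\mathbb P(A_z),$$
where $A_z=\{|Y-z|\leq\ell,\ |\bar Y-z|>2\ell\}$. On $A_z$ we have $|\bar Y-z|\leq2\Delta$, so \eqref{bath} gives $\mathbb P(A_z)^2\leq8\pi M\,\E[\Delta^2\one_{A_z}]$. Using Cauchy--Schwarz on the first term,
$$|\chi_\ell*\sigma(z)|^2\leq CM\ell^{-4}\,\E\big[\Delta^2(\one_{|\bar Y-z|\leq2\ell}+\one_{|Y-z|\leq\ell})\big].$$
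Integrate in $z$ and take $\ell=1/R$. Since $\hat\chi\geq\cos1$ on the unit disc,
\begin{equation}\label{freq}
\int_{|\xi|\leq R}|\hat\sigma|^2\,d\xi\leq CMR^2\,W_2^2(\nu,\bar\nu).
\end{equation}

For $\ell\leq1$ the function $U-\chi_\ell*U$ is radial, supported in a fixed disc and bounded by $C\ell^\alpha\|U\|_{C^\alpha}$. Its Fourier transform $(1-\hat\chi(\ell\xi))\hat U(\xi)$ is its integral against $J_0(|\xi||x|)$, and so is bounded by $C\ell^\alpha|\xi|^{-1/2}\|U\|_{C^\alpha}$. Taking $\ell=1/|\xi|$ we find $|\hat U(\xi)|\leq C(1+|\xi|)^{-\alpha-1/2}\|U\|_{C^\alpha}$. Now estimate $\int|\hat U||\hat\sigma|^2$ on dyadic annuli by \eqref{freq}. The resulting series $\sum_i2^{i(3/2-\alpha)}$ converges.
\end{proof}

Let $\Omega$ be a disc centred at $0$. Let $V_0$ be smooth and such that $W_0(x)=V_0(|x|^2)$ has positive definite Hessian for $|x|\leq D$. Given $V\in C^\alpha$, put $\eta=\|V-V_0\|_{C^\alpha}$. Extending $V-V_0$, we write $V(|x|^2)=W_0(x)+U(x)$ for $|x|\leq D$, with $U$ as in Lemma \ref{loeper} and $\|U\|_{C^\alpha}\leq C\eta$.

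\begin{lem}\label{fixed}
There is $M$ such that, for small $\eta$, there is a round pair $(\bar\mu,\bar\nu)$ with densities bounded by $M$ and with the following properties.
\begin{itemize}
\item $U*\bar\nu\in C^2(\R^2)$, $|\nabla^2(U*\bar\nu)|\leq C\eta M$, and $T_{\bar\nu}$ is convex.
\item $\bar\nu=(t^{-1})_\sharp\bar\mu$, where $t=id+\nabla T_{\bar\nu}$.
\item $\bar\mu$ minimizes $F(\mu)+\int q\,d\mu$ on $\pical(\Omega)$, where $\nabla q=id-t^{-1}$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\beta\in\,]2-\alpha,1/2[$. Let $\mathcal C$ be the set of radial probability densities $v$ on $\Omega$, extended by zero, with $\|v\|_\infty\leq M$ and $\|v\|_{H^\beta(\R^2)}\leq M$. It is convex, compact in $L^2$, and non-empty for large $M$. The constants $C$ below do not depend on $M$.

Let $v\in\mathcal C$. Since $\|U\|_{H^{2-\beta}}\leq C\eta$, we have $\int|\xi|^2|\hat U||\hat v|\leq C\eta M$. So $U*v\in C^2$, with Hessian bounded by $C\eta M$. Since $|\xi|^2|\hat U|\leq C\eta$, the Hessian satisfies the same bound in $H^\beta$. If $\eta M$ is small, $T_v=2W_0*v+2U*v$ is therefore radial and convex on $\Omega$, and $\nabla^2T_v$ is bounded by $C$ in $L^\infty\cap H^\beta(\Omega)$.

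The map $t=id+\nabla T_v$ is then a radial diffeomorphism of $\Omega$ onto a larger disc. Define $q$ on $\Omega$ by $\nabla q=id-t^{-1}$ and $q(0)=0$. It is radially nondecreasing, with $q\leq D^2$. The minimizer of $F(\mu)+\int q\,d\mu$ has the density $u$ given by $f'(u)=\max\{c-q,f'(0)\}$ for a constant $c$. It is radially nonincreasing, and $f'(u)\leq f'(1/|\Omega|)+D^2$, so $u\leq C$.

Extend $u$ by zero. Its image under $t^{-1}$ has density $\tilde v=(u\circ t)\det\nabla t$. The factor $u\circ t$ is bounded and radially nonincreasing, so it is bounded in $BV\cap L^\infty$. Because $\beta<1/2$, this space embeds in $H^\beta$, and extension by zero is bounded on $H^\beta(\Omega)$. As $L^\infty\cap H^\beta(\Omega)$ is an algebra, $\|\tilde v\|_\infty+\|\tilde v\|_{H^\beta}\leq C$. We fix $M\geq C$, so that $\tilde v\in\mathcal C$.

If $v_i\to v$ in $\mathcal C$, the corresponding $t$, $t^{-1}$, $q$ and $u$ converge uniformly on $\Omega$. Hence $\tilde v_i\to\tilde v$ weakly, and in $L^2$ by compactness. Schauder's theorem gives a fixed point, which has the required properties.
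\end{proof}

\begin{teo}\label{stable}
Let $\Omega$ be a disc, $V_0$ as above and $\alpha>3/2$. Suppose that $r\mapsto r^2f(r^{-2})$ is convex, as it is for $f(u)=u^m$, $m>1$. If $\|V-V_0\|_{C^\alpha}$ is small enough, the optimal city is unique up to translations, is round, and has bounded densities.
\end{teo}
\begin{proof}
We may assume $\alpha<2$. Take $(\bar\mu,\bar\nu)$ from Lemma \ref{fixed}, and any $(\mu,\nu)$ with $F(\mu)<+\infty$. Choose random variables such that $(\bar X,X)$ is optimal for $(\bar\mu,\mu)$ and $(X,Y)$ is optimal for $(\mu,\nu)$. Put $\bar Y=t^{-1}(\bar X)$, $\delta X=X-\bar X$ and $\delta Y=Y-\bar Y$. Note that $\bar X-\bar Y=\nabla q(\bar X)=\nabla T_{\bar\nu}(\bar Y)$.

By McCann's theorem \cite{McC}, the assumption on $f$ makes $F$ convex along the laws $\mu_\theta$ of $\bar X+\theta\,\delta X$. With the minimality of $\bar\mu$ this gives
$$F(\mu)-F(\bar\mu)\geq\frac{F(\mu_\theta)-F(\bar\mu)}\theta\geq-\frac1\theta\int q\,d(\mu_\theta-\bar\mu).$$
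As $\theta\to0$ the right-hand side tends to $-\E[(\bar X-\bar Y)\cdot\delta X]$. Expanding $|X-Y|^2$ we obtain
\begin{equation}\label{calib}
\F_V(\mu,\nu)-\F_V(\bar\mu,\bar\nu)\geq\tfrac12\E|\delta X-\delta Y|^2+B(W_0)+B(U),
\end{equation}
where, primes denoting an independent copy,
$$B(W)=\E\big[W(Y-Y')-W(\bar Y-\bar Y')-\nabla W(\bar Y-\bar Y')\cdot(\delta Y-\delta Y')\big].$$
By uniform convexity, $B(W_0)\geq c\Var(\delta Y)$. The value of $B(U)$ does not change if $Y$ is replaced by $Z=Y-\E\,\delta Y$. Let $\sigma$ be the law of $Z$ minus $\bar\nu$, and $h=2U*\bar\nu$. Then
$$B(U)=\E\big[h(Z)-h(\bar Y)-\nabla h(\bar Y)\cdot(Z-\bar Y)\big]+\iint U(y-y')\,d\sigma\,d\sigma.$$
Since $\E|Z-\bar Y|^2=\Var(\delta Y)$, Lemmas \ref{loeper} and \ref{fixed} give $|B(U)|\leq C\eta M\Var(\delta Y)$. For small $\eta$ the right-hand side of \eqref{calib} is thus nonnegative. It vanishes only if $\delta X$ and $\delta Y$ equal the same constant.
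\end{proof}

\begin{rem}
The theorem applies to the example $f(u)=u^2/2$, $V_0(s)=\lambda s/2$ of \cite{San}. On a disc, the roundness and the bounded density found there survive all small perturbations in $C^\alpha$ when $\alpha>3/2$. Both are lost under generic small perturbations when $\alpha<3/2$.
\end{rem}

\section{Cities with Prescribed Centres}

\begin{defi}
Given finitely or countably many disjoint open discs $B_i\subset\Omega$ with centres $z_i$, their {\it packing measure} is
$$\tau=\sum_i\mu_0(B_i)\,\delta_{z_i}+\mu_0|_{\Omega\setminus\bigcup_iB_i}.$$
We denote by $\mathcal K$ the set of packing measures, including $\mu_0$.
\end{defi}

All these measures are optimal for one critical cost. Put $b=|\Omega|/(4\pi)$, $V_*=b\one_{s>0}$ and $S(\tau)=\sum_z\tau(\{z\})^2$, so that $G_{V_*}=b(1-S)$.

\begin{lem}\label{critical}
The set of minimizers of $E_*(\tau)=\frac12W_2^2(\mu_0,\tau)+G_{V_*}(\tau)$ is $\mathcal K$, which is therefore compact. For $\tau\in\mathcal K$ the optimal plan sends each disc to its centre and fixes the other points.
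\end{lem}
\begin{proof}
Apply \eqref{bath} to the part of $\mu_0$ that a plan sends to each atom of $\tau$. The integral of $\frac12|x-y|^2$ is then at least $bS(\tau)$. Equality holds exactly when these parts are full discs centred at the atoms, necessarily disjoint, and the remaining mass does not move.
\end{proof}

We now select one packing by means of its distances.

\begin{lem}\label{rigid}
Let $z_1,z_2,\dots\in\R^2$ have coordinates that are algebraically independent over $\mathbb Q$, and let $s_{ij}=|z_i-z_j|^2$. An infinite set $\Sigma\subset\R^2$ whose nonzero squared distances are all among the $s_{ij}$ is congruent to a subset of $\{z_i\}$.
\end{lem}
\begin{proof}
The $s_{ij}$, $i<j$, are distinct, so each pair $pq$ in $\Sigma$ determines an edge $\Phi(pq)=\{i,j\}$. Take four points of $\Sigma$ and let $\Gamma$ be the graph formed by their edges, of which there are at most six. The Cayley--Menger determinant of the four points vanishes. This is a polynomial relation among the $s_{ij}$ of $\Gamma$. It is nontrivial, because setting all its variables equal to $1$ gives the determinant of a regular tetrahedron.

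By algebraic independence the relation holds identically in the $z_i$. So the map $(z_i)\mapsto(s_{ij})_{ij\in\Gamma}$ is nowhere a submersion, and the differentials $ds_{ij}$ satisfy a nontrivial linear relation at the given points. No three $z_i$ are collinear. Looking at the derivatives with respect to one point, we see that every vertex involved in this relation meets at least three of its edges. With at most six edges, $\Gamma$ must be a complete graph on four vertices.

It follows that $\Phi$ is injective. A triangle of $\Sigma$ is the intersection of two quadruples, whose images share exactly three edges. So $\Phi$ maps triangles to triangles. For fixed $p$ the infinitely many edges $\Phi(pq)$ therefore meet pairwise, and have a common vertex $i(p)$. If $i(p)=i(q)$ with $p\neq q$, the image of a triangle $pqr$ would have three sides through one vertex. Hence $\Phi(pq)=\{i(p),i(q)\}$, and $p\mapsto z_{i(p)}$ is an isometry.
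\end{proof}

Let $\bar\tau=\sum_{i\geq1}\bar a_i\delta_{z_i}\in\mathcal K$ be purely atomic, with $0<\bar a_i\leq1/2$ and $(z_i)$ as in Lemma \ref{rigid}. Let $\mathcal S$ be the compact set of its images under the isometries of $\Omega$.

\begin{lem}\label{expose}
For every $\delta>0$ there is a polynomial $U$ such that all minimizers of $G_U$ on $\mathcal K$ are at distance less than $\delta$ from $\mathcal S$.
\end{lem}
\begin{proof}
Let $P_\tau$ be the law of $|y-y'|^2$ under $\tau\otimes\tau$, so that $G_U(\tau)=\int U\,dP_\tau$. We claim that a random $\tau\in\mathcal K$ with $\E P_\tau=P_{\bar\tau}$ lies in $\mathcal S$ almost surely.

Almost surely $P_\tau$ is carried by $0$ and the $s_{ij}$. So $\tau$ has no absolutely continuous part, and its discs fill $\Omega$ up to a null set. There are then either one or infinitely many of them. By Lemma \ref{rigid}, $\tau$ is congruent to $\sum a_i\delta_{z_i}$ for some weights $a_i\geq0$. We take $a_1=1$ if $\tau$ is a Dirac mass. Otherwise the weights are determined, measurably, by $2a_ia_j=P_\tau(\{s_{ij}\})$.

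We have $\E[a_ia_j]=\bar a_i\bar a_j$ for $i\neq j$. Summing over $j\neq i$,
$$\bar a_i(1-\bar a_i)=\E[a_i(1-a_i)]=\E a_i\,(1-\E a_i)-\Var(a_i).$$
Since $\bar a_i\leq1/2$, this forces $\E a_i\geq\bar a_i$. Both sides have sum $1$, so $\E a_i=\bar a_i$ and $\Var(a_i)=0$. Thus $\tau$ is the image of $\bar\tau$ under an isometry. The isometry maps the discs of $\bar\tau$ to those of $\tau$, and hence $\Omega$ onto $\Omega$. This proves the claim.

The measures $\E P_\tau$, for random $\tau$ with values in the compact set $\{\tau\in\mathcal K:W_2(\tau,\mathcal S)\geq\delta\}$, form a weakly compact convex set. By the claim it does not contain $P_{\bar\tau}$. The Hahn--Banach theorem gives a continuous $U$ whose integral against $P_{\bar\tau}$ is smaller than its minimum over this set. We approximate $U$ uniformly by a polynomial.
\end{proof}

\begin{teo}\label{universal}
Let $B(x_i,r_i)\subset\Omega$, $1\leq i\leq N$, be disjoint open discs with $w_i=\mu_0(B(x_i,r_i))\leq1/2$. Let $\tau_0$ be their packing measure and $0<\ve<\min r_i/2$. There are an analytic $V$ with $V'>0$ and a number $\kappa_0$ with the following property. For $\kappa\geq\kappa_0$, every minimizer of $\frac12W_2^2(\mu,\nu)+\kappa F(\mu)+G_V(\nu)$ satisfies, after an isometry of $\Omega$ and for all $i$:
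\begin{itemize}
\item $W_2(\nu,\tau_0)<\ve$ and $|\nu(B(x_i,\ve))-w_i|<\ve$;
\item $\spt\nu$ does not meet the annulus $\{\ve\leq|y-x_i|\leq r_i-\ve\}$.
\end{itemize}
\end{teo}
\begin{proof}
Shrink the discs slightly, and move them so that the coordinates of their centres $z_1,\dots,z_N$ are algebraically independent. Add finitely many small discs, all closures being disjoint, that cover half of the remaining area. Move their centres slightly to keep the independence, and repeat. This gives discs $B_i$, $i\geq1$, and a measure $\bar\tau$ as in Lemma \ref{expose}. We can arrange that $\bar\tau$ satisfies the first conclusion, and that the $i$-th annulus lies in $B_i\setminus\{z_i\}$.

Fix an integer $n$, take $U$ from Lemma \ref{expose} with $\delta=1/n$, and let $\Lambda>\max|U'|$. By Lemma \ref{critical}, every $\tau\in\mathcal K$ satisfies $\Var(\tau)+W_2^2(\mu_0,\tau)=\Var(\mu_0)$. Hence the continuous functional
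$$R(\tau)=G_{U+\Lambda s}(\tau)+2\Lambda W_2^2(\mu_0,\tau)$$
differs from $G_U$ by a constant on $\mathcal K$. By Lemma \ref{gamma}, for small $\eta$ all minimizers of $E_*+\eta R$ are at distance less than $1/n$ from $\mathcal S$. By the same lemma this remains true when $\one_{s>0}$ is replaced by $1-e^{-t_ns}$, with $t_n\geq n$ large. The resulting functional is a multiple of $\frac12W_2^2(\mu_0,\cdot)+G_{V_n}$, where
$$V_n(s)=\frac{b(1-e^{-t_ns})+\eta\,(U(s)+\Lambda s)}{1+4\eta\Lambda}.$$
This cost is analytic with $V_n'>0$. We choose $\eta$ so small that $|V_n-b(1-e^{-t_ns})|\leq1/n$.

By Jensen's inequality, $\kappa(F(\mu)-F(\mu_0))$ increases to $+\infty$ with $\kappa$ unless $\mu=\mu_0$. So there is $\kappa_n$ such that, for $\kappa\geq\kappa_n$, every minimizer $(\mu,\nu)$ for $V_n$ has $W_2(\mu,\mu_0)<1/n$ and $W_2(\nu,\mathcal S)<1/n$.

We claim that $V_n$ and $\kappa_n$ work for some $n$. Otherwise take for each $n$ a minimizer $(\mu_n,\nu_n)$ that violates the statement. After isometries of $\Omega$ we have $(\mu_n,\nu_n)\to(\mu_0,\bar\tau)$, so the first conclusion holds for large $n$. Along a subsequence there must then be points $y_n\in\spt\nu_n$ converging to some $y\in B_i\setminus\{z_i\}$. Choose $x_n'$ with $(x_n',y_n)$ in the support of the optimal plan $\gamma_n$. By \eqref{first},
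$$\tfrac12|x_n'-y_n|^2\leq T_{\nu_n}(x_n')-T_{\nu_n}(y_n)\leq2b\int e^{-t_n|y_n-z|^2}\nu_n(dz)+\frac4n.$$
The right-hand side tends to $0$, because $\bar\tau(\{y\})=0$. Hence $x_n'\to y$. The plans $\gamma_n$ converge to the plan of Lemma \ref{critical}, whose support contains $B_i\times\{z_i\}$. The monotonicity of $\spt\gamma_n$ gives in the limit $(y-x)\cdot(y-z_i)\geq0$ for all $x\in B_i$. This is false for $x=y+\theta(y-z_i)$ with $\theta>0$ small.
\end{proof}

\begin{rem}
By taking small discs, any finite set of interior points of $\Omega$ can be prescribed. For $f(u)=u^2/2$, a large $\kappa$ is equivalent by scaling to a small $\Omega$, which is one of the regimes discussed at the end of \cite{San}.
\end{rem}

\section{Explicit Examples}\label{secex}

The costs \eqref{Vk} oscillate rapidly. We end with simple costs that break the symmetry as well.

\begin{teo}\label{jump}
Let $V$ be any cost that is discontinuous at some $s_0>0$. Then no optimal city with $\diam\spt\nu>\sqrt{s_0}$ is round.
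\end{teo}
\begin{proof}
Suppose that such a city is round, and let $\rho(t)$, $0<t<1$, be the quantile function of its radial law. Write $V(s)=V(0)+\lambda([0,s[)$, where $\lambda$ is a finite positive measure with an atom at $s_0$. Let $2\Theta_s(t,t')$ be the length of the centred interval $\{\theta\in[-\pi,\pi]:|\rho(t)-\rho(t')e^{i\theta}|^2\leq s\}$. Then
$$K_n(t,t'):=nV^{[n]}(\rho(t),\rho(t'))=-\frac1\pi\int\sin(n\Theta_s(t,t'))\,\lambda(ds).$$
These symmetric kernels are uniformly bounded. The function $\rho'\mapsto(\rho^2+\rho'^2-s)/(2\rho\rho')$ is convex or increasing, so $\Theta_s$ has total variation at most $3\pi$ in $t'$. Hence $K_n$ has total variation at most $Cn$ in $t'$. We regard $K_n$ as an operator on $L^2(0,1)$, with norm $\|K_n\|$. Corollary \ref{angular}, applied to the conditional expectation of $\varphi$ given $\rho$, yields
\begin{equation}\label{almost}
\langle K_n\varphi,\varphi\rangle\geq-C/n\qquad\text{whenever }|\varphi|\leq1.
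\end{equation}

A normalized eigenfunction with eigenvalue $-a<0$ is bounded by $C/a$, so \eqref{almost} gives $a^3\leq C/n$. The squares of the eigenvalues have bounded sum, and therefore $\operatorname{tr}K_n^3\geq\|K_n\|^3-Cn^{-1/3}$. This trace is an integral of products of three sines, and the Ces\`aro means in $n$ of such a product tend to $0$. Hence the Ces\`aro means of $\|K_n\|^3$ tend to $0$.

For $\Theta,\Theta'\in[0,\pi]$, the Ces\`aro means of $\sin n\Theta\sin n\Theta'$ tend to $1/2$ if $\Theta=\Theta'\in\,]0,\pi[$, and to $0$ otherwise. Since $2\sup\rho>\sqrt{s_0}$, we have $0<\Theta_{s_0}(t,t')<\pi$ for $t,t'$ near $1$. So the Ces\`aro means of $\iint K_n^2$ have a positive limit. Along some sequence $n\to\infty$ we therefore have
$$\|K_n\|\to0,\qquad\iint|K_n|\,dt\,dt'\geq c>0.$$

Split $]0,1[$ into $N$ equal intervals $I_i$ and put $b_i(t)=\int_{I_i}K_n(t,t')\,dt'$. The variation bound gives $\int\sum_i|b_i|\,dt\geq c-Cn/N$. This is at least $c/2$ if $N$ is a large fixed multiple of $n$. Let $\varphi_0=\sum_i\pm\one_{I_i}$ with independent random signs. By the inequalities of Khintchine and Cauchy--Schwarz, $\E\|K_n\varphi_0\|_{L^1}\geq c_1n^{-1/2}$. Moreover $\E\langle K_n\varphi_0,\varphi_0\rangle\leq C/n$. For fixed $T$ and large $n$, the function $\varphi=\frac12\varphi_0-Tn^{-1/2}\sign(K_n\varphi_0)$ is bounded by $1$, and
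$$n\,\E\langle K_n\varphi,\varphi\rangle\leq C-c_1T+T^2\|K_n\|.$$
Taking first $T$ and then $n$ large contradicts \eqref{almost}.
\end{proof}

\begin{rem}
Let $0<r<D$ and $V=\lambda\one_{s>r^2}$, so that contacts are free within walking distance and have a flat price beyond it. As $\lambda\to0$ the optimal cities converge to $(\mu_0,\mu_0)$. So for small $\lambda>0$ none is round. The same holds for the cost of \cite[Section 4]{San} rounded up to a small unit, $V(s)=\ve\lceil\lambda s/2\ve\rceil$. In that case $\diam\spt\nu$ stays away from $0$ as $\ve\to0$, by Lemma \ref{gamma} and Theorem \ref{source}.
\end{rem}

For the last example let $\Omega\subset\R^d$ with $d\geq2$, and
$$V_\ve(0)=0,\qquad V_\ve=\ve^{3/2}\ \text{ on }]0,\ve^2],\qquad V_\ve=+\infty\ \text{ beyond }\ve^2.$$
For a compact convex set $K$ with support function $h_K$, let $\omega_K$ be the image under $\nabla h_K$ of the uniform probability on the sphere. If $\diam K\leq1$ then $h_K(x)+h_K(-x)\leq|x|$, and equality for all $x$ means that $K$ has constant width $1$. Every set of diameter $1$ lies in such a body \cite{Egg}. If $K$ is one containing a regular simplex of edge $1$, the edges arriving at a vertex are outer normals of $K$ there. Hence $S(\omega_K)>0$ for this $K$.

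\begin{teo}\label{reuleaux}
For every $d\geq2$, $\Omega$ and $f$, no optimal city for $V_\ve$ is round when $\ve$ is small. The same is true for some smooth cost with $V'>0$.

Suppose moreover that $d=2$, $f(u)=u^2/2$ and that $\Omega$ contains a disc of radius $r=(4/\pi)^{1/4}$. Then the optimal measures $\nu$, dilated by $1/\ve$, converge up to rigid motions to $\omega_K$ as $\ve\to0$, where $K$ is the Reuleaux triangle of width $1$. This measure has mass $1/6$ at each vertex and is otherwise uniform on the three arcs.
\end{teo}
\begin{proof}
Let $(X,Y)$ have the optimal plan as its law, and suppose that the city is round about $0$. Then $|Y|\leq\ve/2$ and $S(\nu)=a^2$, where $a=\nu(\{0\})$. Take $K\ni0$ of constant width $1$ with $S(\omega_K)>0$. Compare $Y$ with the projection on $\Omega$ of $\ve\nabla h_K(X)$. Projecting increases no term of the energy, and $\E h_K(X)=\frac12\E|X|$. We get
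$$\tfrac12\E[|X|\one_{Y=0}]+\ve^{1/2}\big(S(\omega_K)-a^2\big)\leq\ve/2.$$
As $\ve\to0$, the mass $a$ stays away from $0$ while $\E[|X|\one_{Y=0}]\to0$. This is impossible, since $F(\mu)$ is bounded and the densities are therefore equi-integrable.

Let $\psi$ be smooth, nondecreasing and zero exactly on $[0,\ve^2]$. The smooth costs $\ve^{3/2}(1-e^{-ns})+n\psi(s)$ increase to $V_\ve$. By Lemma \ref{gamma} they have no round optimal city for large $n$.

For the second part, put the origin at a point of $\spt\nu$. Let $Z=Y/\ve$, and let $K$ now be the convex hull of the support of $Z$. Let $e_0$ be the value of $\frac12\int(u^2+|x|^2u)$ at the probability density $u_0=\frac12(r^2-|x|^2)^+$. For the density $u$ of $\mu$ this integral is at least $e_0+\frac12\|u-u_0\|_2^2$. The quantities
$$\delta_1=\E[h_K(X)-X\cdot Z],\qquad\delta_2=\int\big(\tfrac12|x|-h_K\big)u_0\,dx$$
are nonnegative, and $\E[X\cdot Z]\leq\frac12\int|x|u_0-\delta_1-\delta_2+C\|u-u_0\|_2$. We compare with a translate of the city formed by $u_0$ and a Reuleaux triangle of width $\ve$ containing the origin, for which $S=1/12$. Its energy is at most $e_0-\frac\ve2\int|x|u_0+\frac{11}{12}\ve^{3/2}+\ve^2$. Hence
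$$\tfrac14\|u-u_0\|_2^2+\ve(\delta_1+\delta_2)+\ve^{3/2}\big(\tfrac1{12}-S(\nu)\big)\leq C\ve^2.$$
Take a sequence $\ve\to0$ along which $K$ and the law of $(X,Z)$ converge. In the limit $X$ has density $u_0$ and $\delta_1=\delta_2=0$. So $K$ has constant width $1$ and $Z=\nabla h_K(X)$ has law $\omega_K$. Since $S$ is u.s.c., $S(\omega_K)\geq1/12$.

For a body of constant width $1$, the map $\nabla h_K$ is continuous on the unit circle and $\nabla h_K(-n)=\nabla h_K(n)-n$. An atom of $\omega_K$ comes from an arc on which $\nabla h_K$ equals a point $p$. On the opposite arc $\nabla h_K$ is injective, with values $p-n$. The atoms therefore have total mass at most $1/2$. Since $\diam K=1$, each arc has length at most $\pi/3$, so each atom has mass at most $1/6$. Thus $S(\omega_K)\leq1/12$, and equality forces three atoms of mass $1/6$. Their arcs and the opposite ones tile the circle, and by continuity the two kinds alternate. So $K$ is a Reuleaux triangle.
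\end{proof}

\end{document}
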